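\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage[margin=3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remarks}{Remarks}[section]
\newtheorem{example}{Example}[section]

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\U{\mathcal{U}}
\newcommand\kk{\mathbf{k}}
\newcommand\ee{\mathbf{e}}
\newcommand\eps{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Classification of the Dwell-Time Convergence Rates of Switched Systems with a Weak Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
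Finitely many Hurwitz matrices that share a weak quadratic Lyapunov function define a switched system which is exponentially stable under every dwell-time $\delta>0$. We determine all the ways in which its best exponential rate $\gamma(\delta)$ can behave as $\delta$ tends to zero.

Up to constant factors in the value and in the argument, the functions $\gamma$ that occur are exactly the constants and the nondecreasing functions that lie between some power of $\delta$ and $\delta^2$. In particular the power laws $\delta^\kappa$ that occur are those with $\kappa\in\{0\}\cup[2,+\infty)$, and in general there is no power law.

The same list is obtained for analytic nonlinear systems with Hurwitz linearizations and a nondegenerate weak Lyapunov function.
\end{abstract}

\section{Introduction}

In many switched systems there is an energy that no mode can increase, although no mode dissipates it at every state. Such a weak Lyapunov function guarantees stability, but whether and how fast the solutions converge depends on the input. Conditions for convergence are given in \cite{H04,SVR11,BJ11}. If each mode is asymptotically stable, the obstruction is fast switching, which can hold the state where almost no energy is lost. A dwell-time $\delta$ removes this obstruction, and one would like to know how much decay it provides.

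Jouan and Naciri \cite{JN} asked how the convergence rate depends on the dwell-time. For Hurwitz matrices $B_1,\dots,B_p$ with $B_i+B_i^T\leq0$ they showed that the best exponential rate $\gamma(\delta)$ satisfies
\begin{equation}\label{JNbound}
\gamma(\delta)\geq-\frac{\ln M(\delta)}{2\delta}>0,\qquad M(\delta)=\max_i\norm{e^{\delta B_i}},
\end{equation}
and they extended exponential convergence to analytic nonlinear systems. By a theorem of Achleitner, Arnold and Carlen \cite{AAC}, $1-M(\delta)$ is of order $\delta^{2\nu+1}$, where the integer $\nu$ is the largest hypocoercivity index of the modes. The bound \eqref{JNbound} is therefore always of the order of an even power of $\delta$. It looks at one mode at a time, and it leaves three questions about the true rate.
\begin{enumerate}
\item Does $\gamma(\delta)$ behave like a power of $\delta$ as $\delta\to0$?
\item Which exponents occur?
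\item Which functions of $\delta$ are convergence rates?
\end{enumerate}
The dwell-time Lyapunov exponent $-\gamma(\delta)$ has mostly been studied for a fixed $\delta$ \cite{W05,CGPS,MP}. Mejstrik and Protasov \cite{MP} bound the effect of a discretization of step $h$ by a term of order $h^2/\delta$, which is of first order when $h=\delta$. Expansions in integer powers of the period are known for a given fast periodic input and Metzler matrices \cite{MSS}. The results closest in spirit to ours concern a different quantity, the growth in time of marginally unstable discrete-time systems. Protasov and Jungers \cite{PJ}, Morris \cite{M}, and Varney and Morris \cite{VM} showed that it can be fractional or irregular.

This paper answers the three questions. If the system is uniformly asymptotically stable for arbitrary inputs then $\gamma$ is bounded away from zero. Otherwise $\gamma$ is nondecreasing and, for some integer $N$,
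$$
c\,\delta^{2N}\leq\gamma(\delta)\leq C\delta^2 .
$$
The main result is that \emph{there is no other restriction}. Every nondecreasing function between these bounds is the rate of some system, up to constant factors in the value and in the argument (Theorems \ref{realization} and \ref{classification}). For each $N$, a single one-parameter family of systems produces all these functions.

Section \ref{SecDef} contains the definitions and two elementary estimates, and Section \ref{SecRestr} proves the restrictions. In Section \ref{SecReg} we show that certain optimal control problems with piecewise constant velocities embed in linear switched systems with a weak Lyapunov function. In Section \ref{SecMain} we design such a problem for each prescribed rate and deduce the classification. Section \ref{SecNonlin} deals with nonlinear systems. Two ideas in the construction come from analog computation: computing with piecewise constant derivatives \cite{AMP}, and storing an infinite word in one real coefficient \cite{SS}. The difficulty here is that the input is free. Nothing obliges it to follow a program, and every way of cheating must dissipate at least the prescribed rate.

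\section{Basic definitions}\label{SecDef}

\subsection{The switched system}

We consider the system
$$
\dot x=B_{u(t)}x,\qquad x\in\R^d,\qquad u(t)\in\{1,\dots,p\},
$$
where the input $u$ is piecewise constant and right-continuous on $[0,+\infty)$. Its fundamental matrix is denoted by $\Phi_u^t$. The set $\U_\delta$ consists of the inputs with dwell-time $\delta$, that is, whose discontinuities are at mutual distances at least $\delta$. It is invariant under time shifts.

\begin{definition}
The system is \emph{weakly dissipative} if every $B_i$ is Hurwitz and there is a symmetric positive definite matrix $P$ such that $B_i^TP+PB_i\leq0$ for all $i$.
\end{definition}

This is exactly the class of \cite[Section 4]{JN}, since an analytic vector field with $f(\lambda x)=\lambda f(x)$ equals its differential at the origin. We choose coordinates in which $P=I$, use the Euclidean norm, and write
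$$
B_i=S_i-Q_i,\qquad S_i^T=-S_i,\qquad Q_i^T=Q_i\geq0 .
$$
Then $\norm{\Phi_u^t}\leq1$. A matrix $S-Q$ of this form is Hurwitz if and only if $\ker Q$ contains no nonzero $S$-invariant subspace, because an eigenvector with imaginary eigenvalue is annihilated by $Q$.

By submultiplicativity the system is GUAS (globally uniformly asymptotically stable for arbitrary inputs) if and only if $\sup_u\norm{\Phi_u^t}<1$ for some $t$. The letters $c$ and $C$ denote positive constants that may depend on the system, but not on $\delta$ or on the input.

\subsection{The convergence rate}

Let $\mu_\delta(t)=\sup_{u\in\U_\delta}\norm{\Phi_u^t}$. This function of $t$ is nonincreasing and submultiplicative.

\begin{definition}
The \emph{convergence rate} under dwell-time $\delta$ is
$$
\gamma(\delta)=\lim_{t\to+\infty}\frac{-\ln\mu_\delta(t)}{t}=\sup_{t>0}\frac{-\ln\mu_\delta(t)}{t}.
$$
\end{definition}

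The function $\gamma$ is nondecreasing and at most $\max_i\norm{B_i}$.

\begin{definition}
Two positive nondecreasing functions $f$ and $g$ on $(0,1]$ are \emph{equivalent}, written $f\approx g$, if there is $C\geq1$ such that for all small $\delta$
$$
C^{-1}g(\delta/C)\leq f(\delta)\leq C\,g(C\delta).
$$
\end{definition}

When $g(2\delta)/g(\delta)$ is bounded, as it is for a power, this just means $cg\leq f\leq Cg$ near $0$.

\subsection{Two estimates}

The first lemma shows that $\gamma(\delta)$ describes the decay at all times, with no overshoot hidden in the limit $\delta\to0$. It rests on an inequality of Bochi \cite[Theorem A]{B03}: there is $C_d>1$ such that every nonempty bounded set $\Sigma$ of $d\times d$ matrices satisfies
\begin{equation}\label{bochi}
\norm{\Sigma^d}\leq C_d\,\mathcal R(\Sigma)\,\norm{\Sigma}^{d-1}.
\end{equation}
Here $\norm{\Sigma^n}$ is the supremum of the norms of the products of $n$ elements of $\Sigma$, and $\mathcal R(\Sigma)=\lim_n\norm{\Sigma^n}^{1/n}$.

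\begin{lemma}\label{halflife}
There is $c_d>0$, depending only on $d$, such that for small $\delta$
$$
\forall t\geq0,\qquad e^{-\gamma(\delta)t}\leq\mu_\delta(t)\leq2e^{-c_d\gamma(\delta)t}.
$$
In particular $\mu_\delta(t)\geq1/2$ implies $\gamma(\delta)\leq C/t$.
\end{lemma}

\begin{proof}
Only the second inequality needs a proof, and we may assume $\gamma(\delta)>0$. Let $T=\ln(2C_d)/\gamma(\delta)$. Since $\gamma$ is bounded, $T\geq4\delta$ for small $\delta$. Let $\Sigma$ be the set of products $e^{s_nB_{i_n}}\cdots e^{s_1B_{i_1}}$ with all $s_k\geq\delta$ and $\sum s_k\geq T$. Then $\norm{\Sigma^n}\leq\mu_\delta(nT)$, so $\mathcal R(\Sigma)\leq e^{-\gamma(\delta)T}$, and \eqref{bochi} gives $\norm{\Sigma^d}\leq1/2$.

Let $u\in\U_\delta$. Call a time a cut if it is a discontinuity of $u$ or lies at distance at least $\delta$ from all of them. Every closed interval of length $2\delta$ contains a cut. Choose cuts $t_0\leq2\delta$ and $t_1,\dots,t_d$ with $T\leq t_{k+1}-t_k\leq T+2\delta$. The transition matrix from $t_k$ to $t_{k+1}$ belongs to $\Sigma$, and $t_d\leq2dT$. Hence $\mu_\delta(2dT)\leq1/2$, and submultiplicativity gives the claim with $c_d=\ln2/(2d\ln(2C_d))$.
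\end{proof}

The second lemma compares the system with its undamped part, by a classical argument (see Haraux \cite{Ha}).

\begin{lemma}\label{undamped}
Let $\dot x=B_ux$ and $\dot z=S_uz$, where $x(0)=z(0)$ is a unit vector. Put $E(t)=\int_0^t\scal{z}{Q_uz}$ and $q=\max_i\norm{Q_i}$. Then
$$
\norm{x(t)-z(t)}^2\leq\tfrac12E(t),\qquad\norm{x(1)}\leq\exp\big(-E(1)/(1+q)^2\big).
$$
\end{lemma}

\begin{proof}
The difference $w=x-z$ satisfies $\dot w=S_uw-Q_ux$. Therefore
$$
\tfrac{d}{dt}\norm w^2=-2\scal{x}{Q_ux}+2\scal{z}{Q_ux}\leq\tfrac12\scal{z}{Q_uz},
$$
which is the first inequality. Let $F=\int_0^1\scal{x}{Q_ux}$. On $[0,1]$ we have $\norm w\leq\int_0^1\norm{Q_ux}\leq\sqrt{qF}$, hence $\sqrt{E(1)}\leq(1+q)\sqrt F$. The second inequality follows from $\norm{x(1)}^2=1-2F$.
\end{proof}

Consequently
\begin{equation}\label{gram}
\gamma(\delta)\geq(1+q)^{-2}\inf\{E(1):\ u\in\U_\delta,\ \norm{z(0)}=1\}.
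\end{equation}

\section{Restrictions on the convergence rate}\label{SecRestr}

The \emph{duration} of a product $e^{s_nB_{i_n}}\cdots e^{s_1B_{i_1}}$ with $s_k\geq0$ is $\sum s_k$. The next lemma uses sum-up rounding \cite{SBD} of the time spent in each mode, averaged over the rounding offset as in dithered quantization.

\begin{lemma}\label{rounding}
There is $C_0$ such that, for $\delta\leq1/(2p)$, every product of duration $1$ is within $C_0\delta^2$ of a convex combination of products of the matrices $e^{\delta B_1},\dots,e^{\delta B_p}$, each of duration at least $1/2$.
\end{lemma}

\begin{proof}
Fix a mode $i$ and a product $\Pi=\Phi_u^\tau$ of duration $\tau\leq3/2$. For $s\in[0,\delta)$ let $w_s(t)\in[-\delta/2,\delta/2)$ be congruent modulo $\delta$ to $s$ plus the time spent in mode $i$ during $[0,t]$. For each $t$, the mean of $w_s(t)$ with respect to $s$ is zero.

If a factor of mode $i$ occupies the interval $[a,b]$, replace its duration by $b-a-w_s(b)+w_s(a)$, which is a nonnegative multiple of $\delta$. Leave the other factors unchanged. The duration of the new product $\Pi_s$ differs from $\tau$ by less than $\delta$. As $w_s$ is constant during the other factors,
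$$
\Pi_s=e^{-w_s(\tau)B_i}\,\Psi_s\,e^{w_s(0)B_i},
$$
where $\Psi_s$ is the fundamental matrix at time $\tau$ of
$$
\dot y=e^{w_sB_i}B_ue^{-w_sB_i}y=\big(B_u+w_s[B_i,B_u]+O(\delta^2)\big)y .
$$
Variation of constants gives
$$
\Pi_s=\Pi-w_s(\tau)B_i\Pi+w_s(0)\Pi B_i+\int_0^\tau w_s(t)\,\Pi(\Phi_u^t)^{-1}[B_i,B_{u(t)}]\Phi_u^t\,dt+O(\delta^2),
$$
with a constant that depends only on $\max_j\norm{B_j}$. The mean of $\Pi_s$, which is a finite convex combination, is thus $\Pi+O(\delta^2)$.

Apply this with $i=1$, then with $i=2$ to each product obtained, and so on. The durations remain in $[1/2,3/2]$, and the $p$ errors add up.
\end{proof}

Let $\nu$ be the least integer such that $\bigcap_{k=0}^{\nu}\ker(Q_iS_i^k)=\{0\}$ for every $i$. Since the $B_i$ are Hurwitz, $\nu\leq d-1$.

\begin{theorem}\label{restrictions}
If a weakly dissipative system is GUAS, then $\gamma\approx1$. If it is not, then for small $\delta$
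$$
c\,\delta^{2\nu}\leq\gamma(\delta)\leq C\delta^2 .
$$
\end{theorem}

\begin{proof}
The first assertion is clear. The lower bound follows from \eqref{JNbound} and \cite{AAC}, but a direct proof is short. For a unit vector $z$, the Taylor polynomial of degree $\nu$ of $t\mapsto Q_i^{1/2}e^{tS_i}z$ has norm at least $c\ell^{\nu+1/2}$ in $L^2(0,\ell)$, and the remainder has norm $O(\ell^{\nu+3/2})$. So an interval of length $\ell$ on which $u$ is constant contributes at least $c\ell^{2\nu+1}$ to $E(1)$. This holds for small $\ell$, hence for all $\ell\leq1$. At most two of the intervals of constancy in $[0,1]$ are shorter than $\delta$. Thus $E(1)\geq c\delta^{2\nu}(1-2\delta)$, and \eqref{gram} applies.

For the upper bound let $n=\lfloor1/(4C_0\delta^2)\rfloor$. As the system is not GUAS, some input satisfies $\norm{\Phi_u^n}\geq3/4$. Cut $\Phi_u^n$ into $n$ products of duration $1$ and replace each of them by the convex combination of Lemma \ref{rounding}. All these matrices have norm at most $1$, so the total error is at most $nC_0\delta^2\leq1/4$. After expanding, we find a product of the $e^{\delta B_i}$ with duration at least $n/2$ and norm at least $1/2$. Hence $\mu_\delta(n/2)\geq1/2$, and Lemma \ref{halflife} gives $\gamma(\delta)\leq C\delta^2$.
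\end{proof}

\begin{corollary}
If $\nu\leq1$, in particular in the plane, a weakly dissipative system that is not GUAS satisfies $\gamma\approx\delta^2$, and \eqref{JNbound} has the right order.
\end{corollary}

\section{Register systems}\label{SecReg}

\subsection{Embedding in a weakly dissipative system}

\begin{definition}
A \emph{register system} has a state $\theta\in\R^m$, whose coordinates are called registers, and finitely many modes. Mode $i$ has a velocity $v_i\in\{-1,0,1\}^m\setminus\{0\}$, a set $Z_i\subset\{1,\dots,m\}$ of \emph{pinned} registers, and a finite set $\mathcal F_i$ of real trigonometric polynomials in $\theta$, called \emph{tests}. Its running cost is
$$
\Lambda_i(\theta)=\sum_{j\in Z_i}\theta_j^2+\sum_{f\in\mathcal F_i}f(\theta)^2 .
$$
We require the following property.
\begin{enumerate}
\item[(H)] If a probability vector $\lambda$ satisfies $\sum_i\lambda_iv_i=0$, then $\sum_{i:\,j\in Z_i}\lambda_i>0$ for every register $j$.
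\end{enumerate}
\end{definition}

A \emph{$\delta$-path} is a solution of $\dot\theta=v_{u(t)}$ together with its input $u\in\U_\delta$. Its \emph{cost} is $J=\int_0^1\Lambda_u(\theta)\,dt$. We write $|\cdot|$ for the maximum norm and denote by $J_\eta(\delta)$ the infimum of the costs of the $\delta$-paths with $|\theta|\leq\eta$ on $[0,1]$.

\begin{proposition}\label{embedding}
Let $D\geq1$ bound the degree in each variable of all the tests of a register system. There is a weakly dissipative system in dimension $(2D+1)^m$, with the same set of modes, such that:
\begin{enumerate}
\item[(a)] for every $\eta\in(0,1]$ there is $c>0$ such that $\gamma(\delta)\geq c\min\{1,J_\eta(\delta)\}$ for all $\delta$;
\item[(b)] if $\delta$ is small and a $\delta$-path satisfies $\Lambda_u(\theta)+|\theta|^{4D}\leq\eps\leq1$ for all $t\geq0$, then $\gamma(\delta)\leq C\eps$.
\end{enumerate}
\end{proposition}

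\begin{proof}
\emph{The matrices.} Let $H_1$ be the space of real trigonometric polynomials of degree at most $D$ in one variable, with the normalized $L^2$ product. The state space is $H=H_1^{\otimes m}$, viewed as a space of functions of $m$ variables. The translations $T_\theta x=x(\cdot-\theta)$ are orthogonal maps of $H$. For $s\in\R$ let $k_s\in H_1$ be the unit vector such that $\scal{f}{k_s}=f(s)/\sqrt{2D+1}$ for all $f\in H_1$, and put
$$
\kk_\theta=k_{\theta_1}\otimes\dots\otimes k_{\theta_m}=T_\theta\kk_0 .
$$
Let $\pi_j$ be the orthogonal projector onto the tensors whose $j$th factor is $k_0$. Let $h(s)=(1-\cos s)^D$, and let $h_j:H\to H_1^{\otimes(m-1)}$ be the scalar product with $h$ in the $j$th variable. Define $S_i=-v_i\cdot\nabla$, so that $e^{tS_i}=T_{tv_i}$, and
$$
\scal{x}{Q_ix}=\sum_{j=1}^m\norm{h_jx}^2+\sum_{j\in Z_i}\norm{x-\pi_jx}^2+\sum_{f\in\mathcal F_i}\scal{f}{x}^2 .
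$$
We have $\scal{k_0}{k_s}=\frac1{2D+1}\sum_{|n|\leq D}\cos ns$. Hence $1-\scal{k_0}{k_s}^2$ is comparable to $s^2$ on $[-1,1]$, and
\begin{equation}\label{coherent}
c\big(\Lambda_i(\theta)+|\theta|^{4D}\big)\leq\scal{\kk_\theta}{Q_i\kk_\theta}\leq C\big(\Lambda_i(\theta)+|\theta|^{4D}\big)\qquad\text{for }|\theta|\leq1 .
\end{equation}

The Fourier coefficients of $h$ are $(-1)^n2^{-D}\binom{2D}{D+n}\neq0$ for $|n|\leq D$, so the translates of $h$ span $H_1$. For $x\neq0$ the function $\norm{h_jT_\theta x}^2$, which depends on $\theta_j$ only, is therefore a nonzero trigonometric polynomial. Its zeros are isolated, which proves the following fact.
\begin{enumerate}
\item[($*$)] If $x\neq0$ and a continuous curve $\sigma$ satisfies $h_jT_{\sigma(t)}x=0$ for all $j$ and $t$, then $\sigma$ is constant.
\end{enumerate}
Taking $\sigma(t)=tv_i$, we see that $\ker Q_i$ contains no nonzero $S_i$-invariant subspace. Thus $B_i=S_i-Q_i$ is Hurwitz.

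\emph{Proof of (b).} The curve $z(t)=\kk_{\theta(t)}$ solves $\dot z=S_uz$, and $E(t)\leq C\eps t$ by \eqref{coherent}. At $t=1/(2C\eps)$, Lemma \ref{undamped} gives $\norm{x(t)}\geq1/2$. Lemma \ref{halflife} concludes.

\emph{Proof of (a).} We must handle all initial states, not only the vectors $\kk_\theta$. Let $u\in\U_\delta$ and $\norm{z_0}=1$. The undamped solution is $z(t)=T_{\sigma(t)}z_0$, where $\sigma(t)=\int_0^tv_u$. Write $E=E(1)$. By \eqref{gram} it suffices to find $E_0>0$, independent of $\delta$, $u$ and $z_0$, such that $E\leq E_0$ implies $J_\eta(\delta)\leq CE$.

First, $\max_{[0,1]}|\sigma|$ tends to $0$ with $E$, uniformly in $u$ and $z_0$. Otherwise Ascoli's theorem would give a unit vector and a nonconstant curve contradicting ($*$). Next, $\sigma(1)=\sum\lambda_iv_i$, where $\lambda_i$ is the time spent in mode $i$. By (H) and compactness there are $a>0$ and $E_0>0$ such that, if $E\leq E_0$, then $|\sigma|\leq\eta/2$ on $[0,1]$ and every register is pinned during a time at least $a$.

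Assume $E\leq E_0$. For each $j$ choose $t_j\in[0,1]$ with $\norm{z(t_j)-\pi_jz(t_j)}^2\leq E/a$, and put $\varphi_j=-\sigma_j(t_j)$. The map $\pi_j'=T_{-\sigma(t_j)}\pi_jT_{\sigma(t_j)}$ is the orthogonal projector onto the tensors whose $j$th factor is $k_{\varphi_j}$, and $\norm{z_0-\pi_j'z_0}^2\leq E/a$. The $\pi'_j$ commute, and their product is the projector onto $\R\kk_\varphi$. After changing the sign of $z_0$ if necessary, we get $\norm{z_0-\kk_\varphi}^2\leq2mE/a$.

The $\delta$-path $\theta=\varphi+\sigma$ thus satisfies $|\theta|\leq\eta$ and $\norm{z-\kk_{\theta}}^2\leq2mE/a$ on $[0,1]$. Therefore
$$
\int_0^1\scal{\kk_\theta}{Q_u\kk_\theta}\leq2E+4qmE/a,
$$
and by \eqref{coherent} its cost is at most $CE$.
\end{proof}

\subsection{Measuring the dwell-time}

A \emph{clock of order $n\geq3$} is a group of registers $\alpha=(\alpha_k)_{k\in\Z/n\Z}$ with the following property. Each mode has a \emph{phase} $i\in\Z/n\Z$. In phase $i$ we have $\dot\alpha=\ee_{i+1}-\ee_i$, where $(\ee_k)$ is the canonical basis, and the $\alpha_k$ with $k\notin\{i,i+1\}$ are pinned.

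The \emph{size} $A=\sum_k\alpha_k$ of the clock is constant along every path. For $A>0$ the \emph{regular motion} starts from $A\ee_0$ and uses the phases $0,1,2,\dots$ in turn, each for a time $A$. During this motion the pinned registers vanish.

The \emph{arcs} of a clock along a path are the maximal subintervals of $[0,1)$ on which its phase is constant. The arcs other than the first and the last are called \emph{interior}. Along a $\delta$-path they have length at least $\delta$. If $|\theta|\leq\eta$, all arcs have length at most $2\eta$.

\begin{lemma}\label{triangle}
Let a register system contain a clock of order $3$. If a $\delta$-path with $|\theta|\leq1/100$ on $[0,1]$ has cost $J\leq\delta^2/100$, then the size of this clock satisfies $|\sin A|\geq\delta/5$.
\end{lemma}

\begin{proof}
Let $\ell_1,\dots,\ell_n$ be the lengths of the arcs. On the $k$th arc the pinned register of the clock is constant. Let $\eps_k$ be its absolute value, so that $\sum_{k=2}^{n-1}\eps_k^2\leq J/\delta$. Two consecutive arcs pin different registers, hence $|\alpha|\leq|A|+\eps_k+\eps_{k+1}$ at their common endpoint. It follows that
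$$
\ell_k\leq2|A|+\eps_{k-1}+2\eps_k+\eps_{k+1}\qquad(2\leq k\leq n-1).
$$
Suppose $|A|\leq\delta/4$. Then $2|A|\leq\ell_k/2$, and
$$
\delta\ell_k\leq\ell_k^2\leq24(\eps_{k-1}^2+\eps_k^2+\eps_{k+1}^2).
$$
Summing over $3\leq k\leq n-2$ gives $0.92\,\delta\leq72J/\delta$, which contradicts $J\leq\delta^2/100$. Thus $\delta/4<|A|\leq3/100$, and the claim follows.
\end{proof}

These tools already produce fractional exponents.

\begin{example}\label{rational}
Let $b\geq a\geq2$ be integers. Take two clocks of order $3$, of sizes $A$ and $\rho$, and nine modes, one for each pair of phases. Put $r=\sin\rho$, and give every mode the tests $\sin A-r^a$ and $r^b$. Property (H) holds because zero mean velocity forces the phases of each clock to have equal weights. Take $D=b$ and $\eta=1/100$.

If $J\leq\delta^2/100$, then $|\sin A-r^a|\leq\delta/10$, so $|r|^a\geq\delta/10$ by Lemma \ref{triangle}, and $J\geq(\delta/10)^{2b/a}$. Conversely, for small $\delta$ there is by continuity some $r\in[\delta^{1/a},2\delta^{1/a}]$ such that $\rho=\arcsin r$ is an integer multiple of $A=\arcsin r^a$. The two regular motions then form a $\delta$-path of running cost $r^{2b}$. Proposition \ref{embedding} gives a system with $\gamma\approx\delta^{2b/a}$.
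\end{example}

\section{Systems with a prescribed convergence rate}\label{SecMain}

\begin{theorem}\label{realization}
Let $N\geq1$ be an integer. There is a family of weakly dissipative systems $\{B_1(\xi),\dots,B_{288}(\xi)\}$, of fixed dimension and polynomial in $\xi\in[0,1]$, with the following property. For every nondecreasing function $g$ with $\delta^{2N}\leq g(\delta)\leq\delta^2$ on $(0,1]$, some member of the family satisfies $\gamma\approx g$.
\end{theorem}

As in Example \ref{rational}, a fast clock forces a slow clock to have size at least of order $\delta^{1/K}$. For large $K$ this is much larger than the errors a path of cost $\delta^2$ can afford, so a computation driven by the slow clock is reliable. That computation reads in the digits of $\xi$ the value of $g$ at the current scale, and makes the path pay this value.

\subsection{Reading the function}

Let $K=24N+60$ and
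$$
l_n=\Big\lfloor-\frac1{2K}\log_2g(2^{-Kn})\Big\rfloor\qquad(n\geq0).
$$
This sequence is nondecreasing, and
\begin{equation}\label{ln}
n\leq l_n\leq Nn,\qquad g(2^{-Kn})\leq2^{-2Kl_n}\leq4^Kg(2^{-Kn}).
\end{equation}
Consider the infinite binary word
$$
\omega=\omega_1\omega_2\dots=0\,1^{l_1-l_0}\,0\,1^{l_2-l_1}\,0\,1^{l_3-l_2}\dots
$$
Its longest prefix with $n$ zeros contains $l_n$ ones. Put $\xi_k=\sum_{j\geq1}2\omega_{k+j}3^{-j}\in[0,1]$ and $\xi=\xi_0$. Then $\xi_k=3\xi_{k-1}-2\omega_k$.

A \emph{configuration} is a vector $X=(y,a_0,a_1,b,s_1,\dots,s_7)\in\R^{11}$. Given a real number $r$, we call it \emph{admissible} if
\begin{equation}\label{adm}
(y,\ 1-y,\ a_0-r,\ 1-a_0,\ a_1-r^N,\ 1-a_1,\ r)=(s_1^2,\dots,s_7^2).
\end{equation}
The variable $y$ holds the unread part of $\omega$, while $a_0$ and $a_1$ count the zeros and the ones already read. There are three \emph{moves} from $X$ to $X'$:
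\begin{align*}
&\text{read }\iota\in\{0,1\}:&&y'=3y-2\iota,\quad a_\iota'=a_\iota/2,\quad a'_{1-\iota}=a_{1-\iota},\quad b'=b;\\
&\text{restart}:&&a_1=rb,\quad y'=\xi,\quad a_0'=1,\quad a_1'=1,\quad b'=b.
\end{align*}
For each move, take its equations together with the equations \eqref{adm} for $X$ and for $X'$, and add the squares of the differences between their two sides. Let $G(r,X,X')$ be the product of these three sums. It is a polynomial of degree $12$ in $(X,X')$ and at most $6N$ in $r$. If $G\leq\eps^6$, then the equations of some move and those of admissibility hold with errors at most $\eps$.

\begin{lemma}\label{machine}
For $0<r\leq1/2$ let $n$ be the integer such that $2^{-n-1}<r\leq2^{-n}$.
\begin{enumerate}
\item[(a)] There is an infinite sequence of configurations with $G(r,X_k,X_{k+1})=0$ and $|X_k|\leq2$, all of which satisfy $rb=2^{-l_n}$.
\item[(b)] Let $r$ be small enough in terms of $N$, let $\eps=r^{2N+3}$, and let $r^{-1/2}\leq L\leq r^{-1}$. If $X_0,\dots,X_L$ satisfy $G(r,X_k,X_{k+1})\leq\eps^6$ for $k<L$, then all of them satisfy $rb\geq2^{-l_{n+1}-1}$.
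\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $b=2^{-l_n}/r$, which is less than $2$ because $l_n\geq n$. Start from $y=\xi$ and $a_0=a_1=1$, read the first $n+l_n$ letters of $\omega$, restart, and repeat. Throughout, $y\in[0,1]$, $a_0\geq2^{-n}\geq r$ and $a_1\geq2^{-l_n}\geq r^N$. So \eqref{adm} has a solution with $s_j\in[0,1]$.

(b) For each step fix a move that holds with errors at most $\eps$. Consider a string of consecutive reading moves, with $k_0$ zeros and $k_1$ ones. Admissibility at its two ends gives
$$
2^{-k_0}\geq r-(L+2)\eps>r/2,\qquad2^{-k_1}\geq r^N-(L+2)\eps>r^N/2 .
$$
Hence $k_0\leq n+1$ and $k_1\leq N(n+1)$, and the string has length at most $n_*=(N+1)(n+1)$. Since $L\geq r^{-1/2}\geq2n_*+2$ for small $r$, there are at least two restarts. Consider the string between two successive ones.

We claim that it spells a prefix of $\omega$, and that after $k$ letters
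$$
|y-\xi_k|\leq\eps_k:=(3^{k+1}-1)\eps/2 .
$$
Note that $3^{n_*}\leq(2/r)^{2N+2}$, so $\eps_k=O(r)$ for $k\leq n_*$. The claim holds for $k=0$. Suppose it holds for $k$ and another letter is read. If this letter is $\omega_{k+1}$, the new $y$ is within $3\eps_k+\eps=\eps_{k+1}$ of $\xi_{k+1}$. Otherwise it is within $\eps_{k+1}$ of $\xi_{k+1}\pm2$, a number at distance at least $1$ from $[0,1]$. Admissibility excludes this, and the claim is proved.

A prefix with at most $n+1$ zeros has at most $l_{n+1}$ ones. Just before the second restart we therefore have $rb\geq a_1-\eps\geq2^{-l_{n+1}}-(L+2)\eps$. Along the whole sequence $b$ varies by at most $L\eps$. Finally $(2L+2)\eps\leq4r^{2N+2}$, whereas $2^{-l_{n+1}}\geq(r/2)^N$. The conclusion follows for small $r$.
\end{proof}

\subsection{The register system}

There are $m=33$ registers: a \emph{fast clock} $\alpha$ of order $3$ and size $A$, a \emph{slow clock} $\beta$ of order $8$ and size $\rho$, and two \emph{banks} $\psi^0,\psi^1\in\R^{11}$. Put $r=\sin\rho$. When $r\neq0$, the bank $\psi^\iota$ encodes the configuration
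$$
X^\iota=\frac{100}{r}\sin\psi^\iota,
$$
the sine being taken in each coordinate. The banks are governed by the phase of the slow clock, as follows.
\begin{center}
\begin{tabular}{c|cccccccc}
slow phase&0&1&2&3&4&5&6&7\\\hline
$\psi^0$&&&source&free&pinned&free&target&\\
$\psi^1$&pinned&free&target&&&&source&free
\end{tabular}
\end{center}
A free bank may have any of the $23$ velocities $0,\pm\ee_1,\dots,\pm\ee_{11}$. A bank that is not free has velocity $0$. A mode consists of a fast phase, a slow phase, and the velocity of the free bank if there is one. This makes $3(4+4\cdot23)=288$ modes.

Every mode has the test
\begin{equation}\label{T1}
\sin A-r^K .
\end{equation}
In the slow phases $2$ and $6$, let $X$ and $X'$ be the configurations encoded by the source and the target, and let $b$ be the fourth coordinate of $X$. These modes have the two further tests
\begin{equation}\label{T2}
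r^{12}G(r,X,X')\qquad\text{and}\qquad(rb/100)^K .
\end{equation}
The denominators $r$ cancel, so all tests are trigonometric polynomials of degree at most $K$ in each register. Property (H) holds: zero mean velocity forces the phases of each clock to have equal weights, and every register is pinned in some phase.

We apply Proposition \ref{embedding} with $D=NK$. The resulting matrices depend on $g$ only through $\xi$, and polynomially. It remains to bound their rate from both sides.

\subsection{Proof of Theorem \ref{realization}}

\begin{proof}[Upper bound]
Given a small $\delta$, define $n$ by $2^{-K(n+2)}<4\delta\leq2^{-K(n+1)}$. On $(2^{-n-1},2^{-n}]$ the continuous function $\arcsin r/\arcsin r^K$ varies by an amount that tends to infinity with $n$. So we can choose $r$ in this interval such that $\rho=\arcsin r$ is an integer multiple of $A=\arcsin r^K$. Note that $A\geq4\delta$ and that $\rho/A$ is large.

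Let both clocks follow their regular motions. Their switching times lie in $A\Z$, and the test \eqref{T1} vanishes. Take the sequence $(X_k)$ of Lemma \ref{machine}(a). Initially $\psi^0$ encodes $X_0$ and $\psi^1=0$. We write $X_1$ into $\psi^1$ in phase $1$, bring $\psi^0$ to $0$ in phase $3$, write $X_2$ into $\psi^0$ in phase $5$, bring $\psi^1$ to $0$ in phase $7$, and so on.

Let us check that this is compatible with the dwell-time. In a free phase each of the $11$ registers must move by an amount $\Delta$ with $|\Delta|\leq\arcsin(r/50)\leq\rho/50$. Give each register its own time slot, of length at least $\rho/12$ and with endpoints in $A\Z$. Suppose $\Delta\geq0$, the other case being symmetric, and write $\Delta=kA+\Delta'$ with an integer $k\geq0$ and $|\Delta'|\leq A/2$. From the start of the slot, move forward for a time $kA+(A+\Delta')/2$ and wait until the next point of $A\Z$. Then move backward for a time $(A-\Delta')/2$ and stop. This takes at most $\rho/50+3A\leq\rho/12$. Each cell of the grid $A\Z$ contains at most one new switching time, at distance at least $A/4$ from the grid. Hence the input belongs to $\U_\delta$.

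Along this path all pinned registers and all tests vanish, except the second test in \eqref{T2}. The running cost is at most $2^{-2Kl_n}$. Moreover $|\theta|\leq\rho\leq2^{1-n}$, so $|\theta|^{4D}\leq C2^{-2Kl_n}$ by \eqref{ln}. Proposition \ref{embedding}(b) and \eqref{ln} give
$$
\gamma(\delta)\leq C\,g(2^{-Kn})\leq C\,g(4^{K+1}\delta).
$$
\end{proof}

\begin{proof}[Lower bound]
Fix $\eta\leq1/1000$, small enough in terms of $N$. Consider a $\delta$-path with $|\theta|\leq\eta$ on $[0,1]$ and cost $J$. By Proposition \ref{embedding}(a) it suffices to prove $J\geq c\,g(2^{-K}\delta/10)$. Since $g(\delta)\leq\delta^2$, we may assume $J\leq\delta^2/100$. Note that $|r|\leq|\rho|\leq8\eta$ is as small as we wish.

\medskip
\emph{Step 1: the slow clock is large.} The test \eqref{T1} is constant along the path, so $|\sin A-r^K|\leq\sqrt J\leq\delta/10$. Lemma \ref{triangle} yields
\begin{equation}\label{rK}
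|r|^K\geq\delta/10 .
\end{equation}
From now on, arcs and phases are those of the slow clock. Put $\zeta=|r|^{K/2}$, so that $J/\delta\leq\zeta^2$. On an interior arc the pinned registers of $\beta$ and the tests \eqref{T2} are constant. As the arc has length at least $\delta$, they are at most $\zeta$ in absolute value. In particular, on every interior arc of phase $2$ or $6$,
\begin{equation}\label{Gsmall}
G(r,X,X')\leq|r|^{K/2-12}=\eps^6,\qquad\text{where }\eps=|r|^{2N+3}.
\end{equation}

\emph{Step 2: its size is positive.} If $\lambda_j$ is the time spent in phase $j$, then $|\lambda_{j-1}-\lambda_j|=|\beta_j(1)-\beta_j(0)|\leq2\eta$. Thus $\lambda_2\geq1/8-8\eta>4\eta$, and there is an interior arc of phase $2$. By \eqref{Gsmall} and the last equation of \eqref{adm}, $r\geq-\eps$. Since $\eps<|r|$, we get $r>0$ and $\rho>0$.

\medskip
\emph{Step 3: the phases follow one another in the right order.} Call a common endpoint of two interior arcs a junction. Consider a junction between the phases $j$ and $j'$. There, $|\beta_k|\leq\zeta$ for every $k$ outside $\{j,j+1\}\cap\{j',j'+1\}$. Since $\sum\beta_k=\rho$ is much larger than $\zeta$, this intersection is nonempty. It consists of a single index $k$, and $|\beta-\rho\ee_k|\leq7\zeta$. We call $k$ the vertex of the junction.

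Consider an arc of phase $j$ between two junctions. Both vertices belong to $\{j,j+1\}$, and the arc cannot go from $j+1$ to $j$, because $\beta_{j+1}$ increases. Two cases remain. Either the arc goes from $j$ to $j+1$, in which case its length is within $14\zeta$ of $\rho$ and we call it long. Or its two vertices are equal, and we call it short.

A string of consecutive short arcs has a single vertex $k$ and uses only the phases $k-1$ and $k$. In both of them $\beta_{k+1}-\beta_{k-1}$ increases at unit speed, so the string lasts at most $28\zeta$. Consequently the long arcs run through the phases in cyclic order, with gaps of length at most $28\zeta$. The first two and the last two arcs last at most $8\eta$ in total. Hence the number of long arcs lies between $1/(2\rho)$ and $2/\rho$. The number $L$ of long arcs of phase $2$ or $6$ satisfies
$$
\frac1{8\rho}-1\leq L\leq\frac1{2\rho}+1 .
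$$
In particular $r^{-1/2}\leq L\leq r^{-1}$, and these $L$ arcs have total length at least $1/10$.

\medskip
\emph{Step 4: the path pays the prescribed cost.} From a long arc of phase $2$ to the next long arc of phase $6$, only the phases $2,\dots,6$ are used, so $\psi^1$ does not move. From a long arc of phase $6$ to the next long arc of phase $2$, only the phases $6,7,0,1,2$ are used, so $\psi^0$ does not move. The target of each of the $L$ arcs is therefore the source of the next one.

By \eqref{Gsmall} we obtain a sequence $X_0,\dots,X_L$ to which Lemma \ref{machine}(b) applies. With $2^{-n-1}<r\leq2^{-n}$, the second test in \eqref{T2} and \eqref{ln} give
$$
J\geq\frac1{10}\Big(\frac{2^{-l_{n+1}}}{200}\Big)^{2K}\geq c\,g(2^{-K(n+1)}).
$$
By \eqref{rK}, $2^{-K(n+1)}\geq(r/2)^K\geq2^{-K}\delta/10$. As $g$ is nondecreasing, the proof is complete.
\end{proof}

\subsection{The classification}

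\begin{theorem}\label{classification}
Let $g$ be a positive nondecreasing function on $(0,1]$. There is a weakly dissipative system with $\gamma\approx g$ if and only if one of the following holds:
\begin{enumerate}
\item[(i)] $g$ is bounded away from zero;
\item[(ii)] $c\,\delta^{2N}\leq g(\delta)\leq C\delta^2$ on $(0,1]$ for some integer $N\geq1$ and some $c,C>0$.
\end{enumerate}
The system is GUAS in the first case and not in the second.
\end{theorem}

\begin{proof}
Necessity and the last assertion follow from Theorem \ref{restrictions}, because both conditions are invariant under equivalence. Case (i) is realized by $\dot x=-x$. In case (ii) the function $\min\{\delta^2,\max\{g(\delta),\delta^{2N}\}\}$ is nondecreasing and within constant factors of $g$, and Theorem \ref{realization} applies to it.
\end{proof}

\begin{corollary}\label{exponents}
\begin{enumerate}
\item There is a weakly dissipative system with $c\,\delta^\kappa\leq\gamma(\delta)\leq C\delta^\kappa$ near $0$ if and only if $\kappa\in\{0\}\cup[2,+\infty)$.
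\item For all $2\leq\kappa_1<\kappa_2<+\infty$ there is a weakly dissipative system such that
$$
\liminf_{\delta\to0}\frac{\ln\gamma(\delta)}{\ln\delta}=\kappa_1,\qquad\limsup_{\delta\to0}\frac{\ln\gamma(\delta)}{\ln\delta}=\kappa_2 ,
$$
and such that $\gamma(\delta_k/C)\leq C\delta_k^{\kappa_2}$ and $\gamma(C\delta_k)\geq c\,\delta_k^{\kappa_1}$ along a sequence $\delta_k\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first assertion is immediate. For the second let $\delta_0=1/2$ and $\delta_{k+1}=\delta_k^{\kappa_2/\kappa_1}$. Take $g=\delta_k^{\kappa_2}=\delta_{k+1}^{\kappa_1}$ on $(\delta_{k+1},\delta_k]$ and $g=g(1/2)$ on $(1/2,1]$. Then $\delta^{\kappa_2}\leq g(\delta)\leq\delta^{\kappa_1}$ for $\delta\leq1/2$. Moreover $g(\delta_k)=\delta_k^{\kappa_2}$, and $g(2\delta_k)=\delta_k^{\kappa_1}$ for large $k$. Any system with $\gamma\approx g$ has the stated properties.
\end{proof}

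\begin{remarks}
\begin{enumerate}
\item Rates such as $\delta^\pi$ and $\delta^2/\ln\ln(1/\delta)$ occur. There are also systems for which, at arbitrarily small scales, dividing the dwell-time by a fixed constant lowers the rate from order $\delta^2$ to order $\delta^{100}$.
\item Take a system as in Corollary \ref{exponents}(2), and a lower bound for $\gamma$ that is equivalent to a power of $\delta$, as \eqref{JNbound} and every positive semialgebraic bound are. Its exponent is at least $\kappa_2$. Along a sequence of dwell-times it therefore misses the true rate by a factor of order at least $\delta^{\kappa_1-\kappa_2}$. No refinement of \eqref{JNbound} within this class of bounds can have the right order for all systems.
\end{enumerate}
\end{remarks}

\section{Extension to nonlinear switched systems}\label{SecNonlin}

Consider now $\dot x=f_u(x)$ in the setting of \cite[Section 5]{JN}:
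\begin{enumerate}
\item[(i)] each $f_i$ is analytic and has the origin as a globally asymptotically stable equilibrium;
\item[(ii)] an analytic positive definite function $V$ satisfies $dV\cdot f_i\leq0$ for all $i$;
\item[(iii)] the matrices $B_i=df_i(0)$ are Hurwitz;
\item[(iv)] $V$ is proper and has a positive definite Hessian at the origin.
\end{enumerate}
Write $x_u(t)$ for the solution starting from $x$. We use two results of \cite{JN}. The linearized system is weakly dissipative (Lemma 5.2 there). For all $\delta,R>0$, the function $V(x_u(t))$ tends to $0$ exponentially, uniformly in $u\in\U_\delta$ and $x\in\{V\leq R\}$ (Theorem 5.1 there).

Fix $R>0$, and let $\gamma_f(\delta)$ be the supremum of the numbers $\lambda$ for which there is a constant $C_{\lambda,\delta}$ such that
\begin{equation}\label{nl}
\forall u\in\U_\delta,\ \ \forall x\in\{V\leq R\},\ \ \forall t\geq0,\qquad\norm{x_u(t)}\leq C_{\lambda,\delta}\,e^{-\lambda t}\norm x .
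\end{equation}

\begin{theorem}
Up to equivalence, the functions $\gamma_f$ of the systems satisfying (i) to (iv) are exactly those listed in Theorem \ref{classification}. One has $\gamma_f\approx1$ if and only if the linearized system is GUAS.
\end{theorem}

\begin{proof}
Weakly dissipative linear systems satisfy (i) to (iv). So it is enough to show that $\gamma_f$ equals the rate $\gamma$ of the linearized system. Differentiating \eqref{nl} at $x=0$ gives $\gamma_f\leq\gamma$.

Conversely let $0<\lambda<\gamma(\delta)$, and choose $T$ with $\mu_\delta(T)<e^{-\lambda T}$. We have $x_u(T)=\Phi_u^Tx+O(\norm x^2)$ uniformly in $u$. Hence there is a ball around the origin on which $\norm{x_u(T)}\leq e^{-\lambda T}\norm x$ for all $u\in\U_\delta$. All solutions starting in $\{V\leq R\}$ lie in this ball after a common time $T_0$, and from then on the inequality can be iterated. On $[0,T_0]$, and on each later interval of length $T$, the norm grows at most by a fixed factor, because the $f_i$ are Lipschitz on the compact invariant set $\{V\leq R\}$. This proves \eqref{nl}.
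\end{proof}

\section{Conclusion}

For switched systems with a weak Lyapunov function, the behaviour of the convergence rate at small dwell-times is subject to three laws. The rate is nondecreasing, it is at least a power of the dwell-time, and it is either bounded away from zero or at most quadratic. Up to equivalence, every function obeying these laws is a rate.

The general construction uses $288$ modes, a large dimension and one real coefficient, and we have not tried to make it small. It does not tell which rates occur for two modes, in a given low dimension, or for matrices with rational entries.

\end{document}
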